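# Storage and speed of incremental EM with free access to the examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how storage reduces the number of E steps of an incremental algorithm that may call any example at any point. The mean field has a Lyapunov function and is the average of $n$ Lipschitz maps on $\mathbb R^q$, with constants $L_1\ge\dots\ge L_n$. The constant of an example is learned only by calling it. With a table of $m$ indices, the squared mean field can be brought below $\epsilon$ in $\widetilde O(n+\mathcal C_m/\epsilon)$ calls, where

$$\mathcal C_m=\frac1n\sum_{k\le m}\sqrt k\,L_k+\Big(\sum_{k>m}L_k^2\Big)^{1/2}.$$

For gradient fields, we prove a lower bound for every randomized algorithm with $M$ bits of storage. It holds for every sequence of constants, in polylogarithmic dimension. It matches the upper bound up to logarithmic factors in calls and in storage, provided the iterates fit in memory. When only the mean of the constants is bounded and $q\lesssim M\lesssim n$, the best speed-up over the batch algorithm, once more than a few passes are needed, is $\sqrt M$ up to logarithms. This last lower bound carries over to latent variable models, for algorithms that tolerate arbitrarily small errors in the E step.

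## 1 Introduction

### 1.1 State of the art

An iteration of EM (Dempster et al., 1977) computes one conditional expectation for each of the $n$ examples. Incremental methods compute only a few. Incremental EM (Neal and Hinton, 1998) and FIEM (Karimi et al., 2019), which adapts SAGA (Defazio et al., 2014), store a statistic for every example in exchange.

The draft [FIEM] bounds the number of iterations of FIEM by $O(n^{2/3}/\epsilon)$, with a step size set by the quadratic mean $L=(n^{-1}\sum_iL_i^2)^{1/2}$. Its Section B.6 suggests keeping a small number of examples only, and leaves their choice open. This note determines what storage can achieve and which examples to keep.

**Upper bounds.** SPIDER (Fang et al., 2018) and SPIDER-EM (Fort et al., 2020) use $O(n+\sqrt nL/\epsilon)$ calls and no table. Importance sampling replaces $L$ by the arithmetic mean $\bar L$ (Horváth and Richtárik, 2019; Tyurin et al., 2023). The gain can reach $\sqrt n$, but $n$ sampling probabilities must be stored.

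**Lower bounds.** Peng et al. (2026) prove that $\sqrt nL/\epsilon$ is optimal for equal constants. As in Carmon et al. (2020), the dimension of their hard problem grows with the number of its stages. Such problems cannot separate small memories from large ones at high accuracy, because one iterate already exceeds the small memory. The bounds of Vavasis (1993) and Bubeck and Mikulincer (2020) concern fixed dimension and have smaller exponents.

**Restricted algorithms.** Raz and Zhan (2020) and Dinur (2023) prove time–space trade-offs when the indices are drawn at random. Arjevani et al. (2020) study finite sums with hidden indices. Marsden et al. (2022) compare storage with dimension for one convex function. We know of no earlier trade-off between storage and calls for finite sums when the algorithm chooses its examples.

### 1.2 Contributions

The setting is that of H1–H2 below. In particular, the fields are defined on all of $\mathbb R^q$.

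- Theorem 1 gives an algorithm that stores the indices of the $m$ examples with the largest constants, and none of their statistics. Its cost is governed by $\mathcal C_m$.
- Theorem 2 shows that, for gradient fields, no algorithm does better by more than logarithmic factors in calls and storage.
- Propositions 3 and 4 treat the case where only $\bar L$ is bounded. With polylogarithmic storage, the batch algorithm is then optimal up to logarithms. The importance sampling rate needs almost $n$ bits.

The main tool is a hard problem with $2^N$ successive stages that uses only $2N+1$ blocks of coordinates.

Several ingredients are borrowed. The recursive estimator and the normalized step come from SARAH (Nguyen et al., 2017) and SPIDER. Updating terms at different frequencies is the idea of gradient sliding (Lan, 2016). Gated chains are due to Carmon et al. (2020), and hiding a stage in weakly biased signs to Peng et al. (2026). The union bound over memory states follows Borodin and Cook (1982). Doubling a path by adding coordinates recalls Klee and Minty (1972).

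## 2 Motivation

### 2.1 The problem

Consider the minimization of $F=n^{-1}\sum_i\mathcal L_i+\mathsf R$, where

$$\mathcal L_i(\theta)=-\log\int\nu_i(z)\exp\big(\langle s_i(z),\phi(\theta)\rangle-\psi_i(\theta)\big)\,\mu(\mathrm dz).\tag{1}$$

Let $\bar s_i(\theta)$ be the posterior expectation of $s_i$, and let $\mathsf T$ be the M step. The fixed points of EM are the roots of

$$h(s)=n^{-1}\sum_i\bar s_i\circ\mathsf T(s)-s.$$

Under the assumptions of [FIEM, Lemma 11], $V=F\circ\mathsf T$ has gradient $\dot V=-Bh$, with $B(s)$ symmetric positive definite. We use only the following structure, and take the origin as starting point.

**H1.** $h=n^{-1}\sum_ih_i$, where $h_i:\mathbb R^q\to\mathbb R^q$ is $L_{\pi(i)}$-Lipschitz. Here $\pi$ is a permutation, and the *profile* $L_1\ge\dots\ge L_n\ge0$ has mean $\bar L>0$.

**H2.** There is a continuously differentiable $V$ with $\dot V=-Bh$ and $V(0)-\inf V\le\Delta$. Each $B(s)$ is symmetric, with spectrum in $[v_{\min},v_{\max}]\subset(0,\infty)$.

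To see that EM satisfies H1, let $\bar s_i\circ\mathsf T$ be $\ell_i$-Lipschitz on $\mathbb R^q$. Enlarge the $\ell_i$ if necessary so that their mean $\bar\ell$ is at least one. Then $h_i(s)=\bar s_i\circ\mathsf T(s)-(\ell_i/\bar\ell)s$ is $2\ell_i$-Lipschitz, and these maps average to $h$.

The *gradient case* is $h_i=-\dot f_i$, $V=n^{-1}\sum_if_i$ and $v_{\min}=v_{\max}=1$. For a tolerance $\epsilon>0$, set

$$\chi=\frac{v_{\max}}{v_{\min}},\qquad \mathcal R=\frac{\chi\bar L\Delta}{v_{\min}\,\epsilon},\qquad \Lambda=\log_2(n\mathcal R).$$

We assume $\mathcal R\ge2$ throughout. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.2 Algorithms with bounded storage

An *$(M,T)$-algorithm* knows the profile and the numerical parameters, but neither $\pi$ nor the $h_i$. It has a read-only random tape and a state of $M$ bits.

At each of at most $T$ calls, it selects an index $i$ and a point $s$ from its state, the time and the tape. It receives $h_i(s)$ and $L_{\pi(i)}$, and computes a new state in any measurable way. Its output $\widehat s$ is a function of the last state and the tape.

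The algorithm *succeeds* if $\|h(\widehat s)\|^2\le\epsilon$ with probability at least $2/3$ on every problem of the class.

Full passes, repeated calls and adaptive choices of indices are all allowed. Looking up the constant of an example counts as a call. A sorted list of the examples, or a sampling table, must fit in the $M$ bits.

### 2.3 An algorithm with a table of $m$ indices

Fix $0\le m\le n$. One pass finds the $m$ examples with the largest constants. Store their indices in decreasing order of the constants.

For $2^j\le m$, the positions $2^j,\dots,\min(2^{j+1}-1,m)$ of this table form a *group*. A last group consists of all $n$ indices, with $h_i$ and $L_{\pi(i)}$ replaced by zero for the stored ones. There are $\Gamma\le\log_2n+2$ groups. For a group $G$ of size $k_G$, put

$$h_G=\frac1n\sum_{i\in G}h_i,\qquad L_G^2=\frac{k_G}{n^2}\sum_{i\in G}L_{\pi(i)}^2,\qquad b_G=\lceil\sqrt{k_G}\,\rceil .$$

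Thus $h=\sum_Gh_G$. The design parameters are

$$\delta=\frac{\sqrt\epsilon}{72\chi\Gamma},\qquad \gamma=\frac{\delta}{\max_GL_G},\qquad p_G=\Big\lfloor\frac{\delta}{\gamma L_G}\Big\rfloor,\qquad K_{\max}=\Big\lceil\frac{12\Delta}{v_{\min}\gamma\sqrt\epsilon}\Big\rceil .$$

A group with $L_G=0$ is updated at $t=0$ only.

> **Algorithm 1.**
> **Data:** the table, and $s^0=0$.
> **Result:** $s^K$, with $K$ uniform on $\{0,\dots,K_{\max}-1\}$.
>
> For $t=0,\dots,K_{\max}-1$:
> 1. For each group $G$ such that $p_G$ divides $t$:
>    - if $b_G$ divides $t/p_G$, set $H_G=h_G(s^t)$;
>    - otherwise draw $i_1,\dots,i_{b_G}$ independently and uniformly in $G$, and add $\frac{k_G}{nb_G}\sum_a\{h_{i_a}(s^t)-h_{i_a}(s^{t-p_G})\}$ to $H_G$.
> 2. Set $H^t=\sum_GH_G$ and $w^t=H^t/\|H^t\|$, with $w^t=0$ if $H^t=0$.
> 3. Set $s^{t+1}=s^t+\gamma w^t$.

Two roundings keep the storage finite. Each weighted response added in step 1 is rounded to the grid $\eta\mathbb Z^q$, where $\eta=\delta/(5n\sqrt q)$. The coordinates of $w^t$ are rounded toward zero, to multiples of $1/\lceil2\chi\sqrt q\rceil$.

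## 3 Number of calls for a given storage

### 3.1 A general result

Recall that

$$\mathcal C_m=\frac1n\sum_{k=1}^m\sqrt k\,L_k+\Big(\sum_{k=m+1}^nL_k^2\Big)^{1/2}.$$

**Theorem 1.** *Assume H1 and H2. For every $0\le m\le n$, Algorithm 1 succeeds, and it is an $(M,T)$-algorithm with*

$$T\le3n+C\log(2n)\,\frac{v_{\max}\Delta}{v_{\min}^2\,\epsilon}\,\mathcal C_m,\qquad M\le C\log(2n)\,\{m+q\log(nq\chi\mathcal R)\}.$$

**Theorem 2.** *There is an absolute constant $C_0$ for which the following holds. Fix any profile, let $M\ge1$ and $q\ge C_0\Lambda^2$, and consider an $(M,T)$-algorithm that succeeds in the gradient case. Then $T>n/4$, and*

$$T\ge\frac c{\Lambda^6}\,\frac{k^{3/2}L_k}{n}\,\frac\Delta\epsilon\qquad\text{for }1\le k\le n,\tag{2}$$

$$T\ge\frac c{\Lambda^6}\,\sqrt k\,L_k\,\frac\Delta\epsilon\qquad\text{for }C_0M\Lambda^2\le k\le n.\tag{3}$$

*Consequently, with $m=\min(n,\lceil C_0M\Lambda^2\rceil)$,*

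$$T\ge c\Big(n+\frac{\mathcal C_m\,\Delta}{\Lambda^7\,\epsilon}\Big).\tag{4}$$

*This remains true if a call also returns $\pi(i)$ and the germ of $f_i$ at the chosen point.*

*Sketch of proof.* The details are in Section 3.4.2. Only the $k$ examples of smallest rank carry information. They encode about $\sqrt kL_k\Delta/(n\epsilon)$ stages, which must be solved in order. Each stage needs about $k$ distinct informative examples, which gives (2). If $k$ exceeds the storage, the algorithm cannot remember where these examples are. Each stage then costs almost a full pass, which gives (3). □

In the gradient case, Theorem 1 realizes a table of size $m$ with $\widetilde O(m+q)$ bits. Theorem 2 says that $M$ bits are worth no more than a table of size $\widetilde O(M)$.

### 3.2 Specific profiles

**No table.** We have $\mathcal C_0=\sqrt nL$, where $L$ is the quadratic mean used in [FIEM].

**A full table.** We have $\mathcal C_n\le\sqrt n\bar L$. The ratio is $1/\sqrt n$ when a single constant is nonzero. So even with unlimited storage, Theorem 1 can improve on the importance sampling rate, and Theorem 2 shows that $\mathcal C_n$ is the right quantity.

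**Equal constants.** Here $\mathcal C_m\asymp\sqrt nL$ for every $m$, so storage brings no polynomial gain. Theorem 2 recovers the bound of Peng et al. (2026) up to logarithms, in dimension $O(\Lambda^2)$. For $n=1$, it shows that gradient descent is optimal up to logarithms in dimension $O(\log^2\mathcal R)$.

**Heavy tails.** If $L_k=(n/k)^{1/p}$ with $1\le p<2$, then $\mathcal C_m\asymp n^{1/p}m^{1/2-1/p}$ for $1\le m\le n/2$. The constants implied here depend on $p$.

**Proposition 3** (following Theorems 1 and 2). *Consider the gradient case, and fix $\bar L$.*

1. *For every profile with mean $\bar L$ and every $1\le m\le n$, Algorithm 1 makes at most $3n+C\log(2n)\,n\mathcal R/\sqrt m$ calls.*
2. *For every $M\ge1$ and $q\ge C_0\Lambda^2$, there is a profile with mean $\bar L$ on which every successful $(M,T)$-algorithm has $T\ge c\,n\mathcal R/(\sqrt M\Lambda^7)$.*

Batch gradient descent makes $O(n\mathcal R)$ calls. Hence $M$ bits allow a speed-up of at most $\widetilde O(\sqrt M)$. A guarantee of $O(n+\sqrt n\,\mathcal R)$ calls for all profiles requires $M\ge cn/\Lambda^{14}$ when $\mathcal R\ge\sqrt n$.

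### 3.3 Latent variable models

The hard problems of Theorem 2 are gradient fields. They are arbitrarily close to true EM mean fields, in the following sense.

**Proposition 4** (following Theorem 2). *Let $\iota\in(0,1]$, $R\ge32$ and $n,M\ge1$. In this statement, put $\Lambda=\log_2(nR)$ and $q=\lceil C_0\Lambda^2\rceil$, and let $\epsilon\ge2qn/\iota^2$. There is a family of models of the form (1) with $\mathsf T(s)=s$, $B=\mathrm I$ and $V(0)-\inf V\le R\epsilon$. Their E steps have Lipschitz constants with mean at most $2$. On this family:*

1. *one of the first $\lceil2R\rceil$ iterates of batch EM satisfies $\|h\|^2\le\epsilon$;*
2. *if an $(M,T)$-algorithm succeeds whenever the E steps are returned with error at most $\iota\sqrt\epsilon$, then $T\ge c\,nR/(\sqrt M\Lambda^7)$.*

The condition on $\epsilon$ is a choice of units. Multiplying the $s_i$ by $\lambda$ and dividing $\phi$ by $\lambda$ multiplies $\epsilon$ by $\lambda^2$ and divides $B$ by $\lambda^2$. This leaves $\mathcal R$ unchanged.

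We do not prove the lower bound for E steps given with infinite precision. Nor do we claim that the logarithmic factors, or the dependence on $v_{\max}/v_{\min}$, are sharp.

### 3.4 Proofs

#### 3.4.1 Proof of Theorem 1

**Step 1: error of the estimator.** For $I$ uniform in $G$,

$$\mathbb E\big\|\tfrac{k_G}n\{h_I(s)-h_I(s')\}\big\|^2\le L_G^2\|s-s'\|^2 .$$

In particular, $h_G$ is $L_G$-Lipschitz. Between two updates of $G$, the iterate travels at most $p_G\gamma\le\delta/L_G$.

Before rounding, each recursive update therefore adds a martingale increment of variance at most $\delta^2/b_G$ to the error. There are fewer than $b_G$ such updates after a full computation. So the root mean square error at an update is at most $\delta$.

The value of $h_G$ changes by at most $\delta$ before the next update. Moreover, $H_G$ is a sum of at most $k_G+2b_G(b_G-1)\le5n$ rounded terms, so rounding contributes at most $\delta$. Hence

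$$e^t=\sup_{s\in[s^t,s^{t+1}]}\|H^t-h(s)\|\qquad\text{satisfies}\qquad \mathbb E\,e^t\le3\Gamma\delta .$$

**Step 2: descent.** The rounded direction has norm at most one. If $H^t\ne0$, it lies within $1/(2\chi)$ of $H^t/\|H^t\|$. For $s\in[s^t,s^{t+1}]$, this gives

$$\langle B(s)h(s),w^t\rangle\ge\tfrac12v_{\min}\|H^t\|-v_{\max}e^t\ge\tfrac12v_{\min}\|h(s^t)\|-2v_{\max}e^t .$$

The inequality also holds if $H^t=0$. Integrate $\dot V=-Bh$ along each segment and sum over $t$:

$$\mathbb E\|h(s^K)\|\le\frac{2\Delta}{v_{\min}\gamma K_{\max}}+12\chi\Gamma\delta\le\frac{\sqrt\epsilon}3 .$$

By Markov's inequality, the algorithm succeeds.

**Step 3: calls.** Building the table and initializing the groups take at most $3n$ calls. Since $p_G\gamma\ge\delta/(2L_G)$, group $G$ has at most $24L_G\Delta/(v_{\min}\delta\sqrt\epsilon)$ further updates. Their average cost is at most $3b_G\le6\sqrt{k_G}$.

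It remains to check that $\sum_G\sqrt{k_G}L_G\le C\,\mathcal C_m$. The last group contributes exactly $(\sum_{k>m}L_k^2)^{1/2}$. The group starting at position $2^j$ contributes at most

$$\frac{2^{3j/2}L_{2^j}}n\le\frac Cn\sum_{2^{j-1}<k\le2^j}\sqrt k\,L_k .$$

Summing over $j$ proves the bound on $T$.

**Step 4: storage.** The table takes $O(m\log(2n))$ bits, since each constant is an entry of the known profile. Each group keeps one iterate and one estimator. As $L_G\le\sqrt n\bar L$, we have $K_{\max}\le C\Gamma\sqrt n\,\mathcal R$. So the coordinates of the iterates, counted in grid units, are polynomially bounded in $n,q,\chi,\mathcal R$.

Next, move from $0$ in the direction of $h(0)$ over a length $\|h(0)\|/(\chi\bar L)$. This decreases $V$ by at least $v_{\min}\|h(0)\|^2/(2\chi\bar L)$. Thus $\|h(0)\|^2\le2\mathcal R\epsilon$.

Before rounding, each recursive increment has norm at most $\sqrt{k_G}\,\delta$. Therefore $e^t\le C\Gamma n\delta$ surely, and

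$$\|H^t\|\le\sqrt{2\mathcal R\epsilon}+\bar L\gamma K_{\max}+C\Gamma n\delta .$$

This is at most $\eta$ times a polynomial in $n,q,\chi,\mathcal R$.

Individual responses may be much larger, but only the total $H^t$ has to be decoded. We therefore compute all sums in grid units, modulo an integer greater than twice this polynomial. The bound on $M$ follows. □

#### 3.4.2 Proof of Theorem 2

**Step 1: the bound $T>n/4$.** Take a uniform index $i_0$ and a uniform sign $b$, and let

$$f_i(s)=\tfrac12L_{\pi(i)}s_1^2-2n\sqrt\epsilon\,b\,s_1\mathbb 1_{i=i_0}.$$

The initial gap is $2\epsilon/\bar L\le\Delta$. A successful output has $\operatorname{sign}(\widehat s_1)=b$. With at most $n/4$ calls, this has probability at most $\frac14+\frac34\cdot\frac12<\frac23$.

**Step 2: the hard functions.** Fix $k\le n$ and an integer $N\ge0$ with $2^N\le\mathcal R$. Set

$$d=\lceil C_1\Lambda\rceil,\qquad \beta=\max\big(1,\sqrt{k/d}\big),\qquad \kappa=\lceil\beta^2/512\rceil ,$$

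where $C_1$ is a large absolute constant. Note that $k/(512d)\le\kappa\le k$.

*Registers.* We use $2N+1$ blocks of $d$ coordinates, called registers. There is one register of level $0$. For each level $1\le\ell\le N$, there is a *switch* register and an *end* register. A register of level $\ell$ has scale $\lambda=2^{\ell/2}$. The condition $q\ge C_0\Lambda^2$ leaves room for all of them. Define

$$P=\tfrac12\sum_{\text{registers }z}\ \sum_{l=1}^d(|z_l|-\lambda)_+^2 .$$

*Stages.* Take a complete binary tree of height $N$, with leaves at level $0$. A leaf has one stage, attached to the register of level $0$. The stages of a node of level $\ell\ge1$ are, in this order:

1. the stages of its first child;
2. a stage attached to the switch register of level $\ell$;
3. the stages of its second child;
4. a stage attached to the end register of level $\ell$.

All nodes of a given level thus share the same registers. Number the stages of the root $1,\dots,J$, where $J=3\cdot2^N-2$.

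Stage $j$ has a secret $b_j$, uniform on $\{\pm1\}^d$. If it is attached to the register $z$ of scale $\lambda$, put

$$u_j=\frac1d\sum_{l=1}^db_{j,l}\tanh(z_l/\lambda).$$

A point *opens* stage $j$ if $u_j\ge1/4$ there. By Hoeffding's inequality, a point chosen independently of $b_j$ opens $j$ with probability at most $e^{-d/32}$.

A leaf stage also has a $k\times d$ array $y_j$. Given $b_j$, its entries $y_{j,r,l}\in\{\pm\beta\}$ are independent with mean $b_{j,l}$. Different stages have independent data.

Let $\mathcal G$ be the event that every column mean $k^{-1}\sum_ry_{j,r,l}$ lies within $1/2$ of $b_{j,l}$. It is certain if $\beta=1$. Otherwise, Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\le2^{N+1}d\,e^{-d/8}$.

*The recursion.* Fix two smooth nondecreasing functions $\sigma,\rho:\mathbb R\to[0,1]$ such that

- $\sigma=0$ on $(-\infty,\frac12]$ and $\sigma=1$ on $[\frac34,\infty)$;
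- $\rho=0$ on $(-\infty,\frac14]$ and $\dot\rho\ge1$ on $[\frac12,\frac34]$.

Put $D_\ell=(5\ell+4)2^\ell$, so that $D_\ell=2D_{\ell-1}+5\cdot2^\ell$.

Each node has a *flag* $\varphi=\sigma(u_j)$, where $j$ is its last stage, and *rewards* $g_1,\dots,g_k$. At a leaf with stage $j$,

$$g_r=2+\frac1d\sum_ly_{j,r,l}\tanh z_l .$$

At a node of level $\ell\ge1$, write $u$ and $v$ for the functions $u_j$ of its switch and end stages. Superscripts refer to its two children. Set

$$\begin{aligned}
A_r^{(1)}&=g_r^{(1)}+2^\ell(1+u)\varphi^{(1)},\\
A_r^{(2)}&=D_{\ell-1}+2^{\ell+1}+g_r^{(2)}+2^\ell(1+v)\varphi^{(2)},\\
g_r&=\{1-\sigma(u)\}A_r^{(1)}+\sigma(u)A_r^{(2)}+2^\ell\rho(u).
\end{aligned}\tag{5}$$

The mean reward $g=k^{-1}\sum_rg_r$ satisfies the same recursion. At the root, put $\widehat f_r=P-g_r$.

In (5), finishing the first child pushes the switch register toward its secret. The switch then hands the lower registers over to the second child. The constant in $A^{(2)}_r$ preserves the reward already earned.

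**Step 3: scaling.** By Lemma 5, each $\widehat f_r$ has an $S$-Lipschitz gradient, with $S=Cd^2\sqrt k$. We may assume $L_k>0$. Put

$$\mu=\frac{kL_k}{nS},\qquad \xi=\frac{60d\sqrt\epsilon}\mu .$$

Take $\pi$ uniform and independent of the data. Define

$$f_i(s)=\frac{L_k\xi^2}S\,\widehat f_{\pi(i)}(s/\xi)\quad\text{if }\pi(i)\le k,\qquad f_i=0\quad\text{otherwise}.$$

The examples with $\pi(i)\le k$ are called *active*. Then H1 holds, and $V(s)=\mu\xi^2(P-g)(s/\xi)$. From now on, a point $s$ opens a stage when $s/\xi$ does.

On $\mathcal G$, Lemma 6 with $\alpha=0$ shows that $\|\dot V(s)\|\ge2\sqrt\epsilon$ unless $s$ opens stage $J$. By Lemma 5, the initial gap is at most $\mu\xi^2D_N$. This is at most $\Delta$ as soon as

$$2^N\le X:=c_1\frac{\sqrt k\,L_k\,\Delta}{n\,\epsilon\,d^5},$$

for a small absolute constant $c_1$. Since $kL_k\le n\bar L$, we have $X\le\mathcal R$.

If $X<1$, then (2) and (3) follow from Step 1. Otherwise take $N=\lfloor\log_2X\rfloor$.

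To prove (2), set $\tau=\kappa$. To prove (3), set $\tau=n\kappa/(20k)$. In both cases $2^{N-1}\tau$ is at least the claimed bound. Suppose, for a contradiction, that $T<2^{N-1}\tau$. In particular, $T\le n\mathcal R$.

**Step 4: stages are opened in order.** Let $f_i^{[j]}$ be the truncated functions of Lemma 7, with $f_i^{[J+1]}=f_i$. We count the output as a last query, and define a modified run with a counter that starts at $1$.

If a query opens the stage designated by the counter, the counter increases by one. The query is then answered with $f_i^{[j]}$, where $j$ is the resulting counter.

Call a query *lucky* if it opens a stage beyond the counter at the time it is issued. While the counter is below $j$, the modified run does not use the data of stage $j$. A lucky query therefore occurs with probability at most $(T+1)Je^{-d/32}$.

If no query is lucky, Lemma 7 shows that the modified run and the true run coincide. A success on $\mathcal G$ then forces the counter to reach $J+1$.

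**Step 5: counting the calls.** *Phase $j$* consists of the calls answered while the counter equals $j$. A leaf phase is *short* if it ends after involving fewer than $\kappa$ distinct active examples.

By Lemma 8, each leaf phase is short with probability at most $1/4$. By Markov's inequality, the probability that at least half of the $2^N$ leaf phases are short is at most $1/2$.

A completed leaf phase that is not short contains at least $\kappa$ calls. When $k\ge C_0M\Lambda^2$, Lemma 9 shows that it contains more than $n\kappa/(20k)$ calls, outside one event of probability at most $0.01$.

For $C_1$ large, the event $\mathcal G^c$ and the occurrence of a lucky query each have probability at most $0.01$. Outside all these events, a success needs more than $2^{N-1}\tau>T$ calls, which is impossible.

On the random problem, the algorithm thus succeeds on $\mathcal G$ with probability at most $0.52$. Its guarantee requires at least $\frac23\cdot0.99$. This contradiction proves (2) and (3).

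Finally,

$$\frac1n\sum_{k\le m}\sqrt kL_k\le(1+\ln n)\max_{k\le m}\frac{k^{3/2}L_k}n,\qquad \sum_{k>m}L_k^2\le(1+\ln n)\max_{k>m}kL_k^2 .$$

Together with Step 1, these inequalities give (4). □

#### 3.4.3 Proofs of Propositions 3 and 4

*Proof of Proposition 3.* The first term of $\mathcal C_m$ is at most $\sqrt m\,\bar L$. The square of the second is at most $n\bar L\,L_{m+1}\le n^2\bar L^2/m$, with the convention $L_{n+1}=0$. Hence $\mathcal C_m\le2n\bar L/\sqrt m$, which gives item 1.

For item 2, let $k=\min(n,\lceil C_0M\Lambda^2\rceil)$. Take $L_r=n\bar L/k$ for $r\le k$, and $L_r=0$ otherwise. Apply (3) if $k<n$, and (2) if $k=n$. Both give $T\ge c\,n\mathcal R/(\sqrt k\Lambda^6)$. □

*Proof of Proposition 4.* With the same formula for $k$, put $L_r=1+(n/k)\mathbb 1_{r\le k}$. This profile has mean $2$. Consider any gradient problem $f=n^{-1}\sum_if_i$ with profile $(L_r/4)$ and initial gap at most $R\epsilon/2$. Write $\ell_i=L_{\pi(i)}$ and

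$$\Psi_i(\theta)=\tfrac14\ell_i\|\theta\|^2-f_i(\theta).$$

This function is $(\ell_i/4)$-strongly convex, and its gradient is $(3\ell_i/4)$-Lipschitz. Moreover, $\frac12\|\theta\|^2-n^{-1}\sum_i\Psi_i=f$.

In (1), take Lebesgue measure on $\mathbb R^q$ and

$$s_i(z)=z,\qquad \phi(\theta)=\theta,\qquad \psi_i(\theta)=\tfrac12\|\theta\|^2,\qquad \mathsf R=0,\qquad \nu_i=e^{-\Psi_i^*},$$

where $\Psi_i^*$ is the convex conjugate. Then $\mathsf T(s)=s$ and $B=\mathrm I$.

The posterior is proportional to $e^{-U}$, with $U(z)=\Psi_i^*(z)-\langle z,\theta\rangle$. The function $U$ is $4/(3\ell_i)$-strongly convex, its gradient is $(4/\ell_i)$-Lipschitz, and it is minimal at $z_0=\dot\Psi_i(\theta)$. Three facts follow.

- By the inequality of Brascamp and Lieb (1976), an $a$-strongly log-concave law has covariance at most $\mathrm I/a$. The posterior covariance is the Jacobian of $\bar s_i$, so $\bar s_i$ is $\ell_i$-Lipschitz.
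- Integration by parts gives $\mathbb E\langle\dot U(z),z-z_0\rangle=q$. Hence $\|\bar s_i(\theta)-\dot\Psi_i(\theta)\|^2\le3q\ell_i/4\le2qn\le\iota^2\epsilon$.
- Comparing $\int e^{-U}$ with two Gaussian integrals shows that $V-f$ has oscillation at most $\frac q2\ln3\le q$. So the gap of $V$ is at most $R\epsilon$.

By the second fact, $\dot\Psi_i(\theta)$ is an admissible E step, and it is computed from one call to $f_i$. Also $\|h+\dot f\|\le\sqrt\epsilon$, so $\|h\|^2\le\epsilon$ implies $\|\dot f\|^2\le4\epsilon$.

An algorithm as in item 2 therefore succeeds on all these gradient problems, with tolerance $4\epsilon$. Their ratio $\mathcal R$ is $R/16\ge2$. Apply (3) if $k<n$ and (2) if $k=n$ to obtain item 2.

For item 1, the function $V-\frac12\|\cdot\|^2$ is concave and $h=-\dot V$. So an EM step from $s$ decreases $V$ by at least $\frac12\|h(s)\|^2$. □

#### 3.4.4 Auxiliary results

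The notation is that of Section 3.4.2.

**Lemma 5.** *Each $\widehat f_r$ has a $Cd^2\sqrt k$-Lipschitz gradient. On $\mathcal G$, the mean reward of every node of level $\ell$ satisfies $0\le g\le D_\ell$.*

*Proof.* Since $|u|,|v|\le1$, induction on (5) gives $|g_r|\le D_\ell+\beta$. It also gives $0\le g\le D_\ell$ on $\mathcal G$.

Let $G_\ell$ and $S_\ell$ be the suprema of the norms of the gradient and Hessian of $g_r$, over the nodes of level $\ell$. We have $G_0,S_0\le\beta$.

At level $\ell$, the functions $u,v,\varphi^{(1)},\varphi^{(2)}$ have gradients of norm $O(2^{-\ell/2})$ and Hessians of norm $O(2^{-\ell})$. The rewards of the children enter (5) with nonnegative weights that sum to one. The product rule therefore gives

$$G_\ell\le G_{\ell-1}+C(D_\ell+\beta)2^{-\ell/2},$$

$$S_\ell\le S_{\ell-1}+CG_{\ell-1}2^{-\ell/2}+C(D_\ell+\beta)2^{-\ell}.$$

Hence $G_\ell\le C\{(\ell+1)2^{\ell/2}+\beta\}$ and $S_N\le C\{(N+1)^2+\beta\}$. To conclude, use $N\le d$, $\beta\le\sqrt k$ and the fact that $\dot P$ is $1$-Lipschitz. □

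**Lemma 6.** *Assume $\mathcal G$ holds. Take a node of level $\ell$ and a number $\alpha\ge0$. Consider a point at which every partial derivative of $P-g-\alpha\varphi$, with respect to the registers of levels at most $\ell$, is smaller than $1/(30d)$ in absolute value. Then the last stage $j$ of the node satisfies $u_j>3/4$. In particular, $\varphi=1$.*

*Proof.* We first make an observation about a stage $j$ of the node, attached to a register $z$ of scale $\lambda$. Suppose that

$$b_{j,l}\,\partial_{z_l}(g+\alpha\varphi)\ge\frac\lambda{2d}\operatorname{sech}^2(z_l/\lambda)\qquad\text{for all }l.\tag{6}$$

Then $u_j>3/4$. Indeed, if $u_j\le3/4<\tanh1$, some coordinate has $b_{j,l}z_l<\lambda$, and there $b_{j,l}\partial_{z_l}P\le0$.

- If $b_{j,l}z_l\ge-2\lambda$, the right side of (6) exceeds $1/(30d)$, because $\operatorname{sech}^22>1/15$.
- Otherwise $b_{j,l}\partial_{z_l}P\le-1$.

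In both cases, the hypothesis of the lemma is violated.

We now argue by induction on $\ell$. At a leaf, (6) follows from $\mathcal G$ and $\dot\sigma\ge0$.

At level $\ell\ge1$, the switch register enters only through $u$, and the end register only through $v$. For either of them, (6) holds as soon as the derivative with respect to $u$, respectively $v$, is at least $2^\ell=\lambda^2$.

By Lemma 5, the means of the two brackets in (5) satisfy $A^{(2)}\ge A^{(1)}$. Therefore

$$\partial_ug\ge2^\ell\{1-\sigma(u)\}\varphi^{(1)}+2^\ell\dot\rho(u),\qquad \partial_v(g+\alpha\varphi)\ge2^\ell\sigma(u)\varphi^{(2)} .$$

*Case $1/2\le u\le3/4$.* Here $\partial_ug\ge2^\ell$. The observation gives $u>3/4$, a contradiction.

*Case $u<1/2$.* As a function of the lower registers, $g+\alpha\varphi$ equals $g^{(1)}+2^\ell(1+u)\varphi^{(1)}$ plus a constant. By induction, $\varphi^{(1)}=1$. So $\partial_ug\ge2^\ell$, and we reach the same contradiction.

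*Case $u>3/4$.* As a function of the lower registers, $g+\alpha\varphi$ equals $g^{(2)}+2^\ell(1+v)\varphi^{(2)}$ plus a constant. By induction, $\varphi^{(2)}=1$. So $\partial_v(g+\alpha\varphi)\ge2^\ell$, and the observation gives $v>3/4$. □

**Lemma 7.** *Define $f_i^{[j]}$ by setting to zero the secrets and arrays of all stages after $j$. If $j$ is a leaf stage, also set $b_j$ to zero, but keep $y_j$. If a point opens none of the stages $j,\dots,J$, then $f_i=f_i^{[j]}$ in a neighborhood of that point.*

*Proof.* Consider a node that contains stage $j$. Its flag vanishes near the point, both before and after truncation. We show by induction on the level that its rewards are locally unchanged.

At a leaf, the rewards depend on $y_j$ only. At another node, there are four cases.

- If $j$ belongs to the first child, then $\sigma(u)=\rho(u)=\varphi^{(1)}=0$ locally. So $g_r=g_r^{(1)}$, and the induction applies.
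- If $j$ is the switch stage, then $g_r=A_r^{(1)}$ locally. This involves no truncated data.
- If $j$ belongs to the second child, then $\varphi^{(2)}=0$ locally. Truncated data enter only through $g_r^{(2)}$, and the induction applies.
- If $j$ is the end stage, no data used in $g_r$ are truncated. □

**Lemma 8.** *Let $T\le n\mathcal R$. In the modified run, each leaf phase is short with probability at most $1/4$.*

*Proof.* Let $j$ be the leaf stage. Condition on the tape, on $\pi$ and on the data of the earlier stages. This determines the run until phase $j$ begins, if it ever does.

From then on, freeze the counter at $j$. A call to the active example of rank $r$ reveals at most row $r$ of $y_j$, and other calls reveal nothing about stage $j$. Stop the run just before a $\kappa$-th distinct row is revealed. Let $\mathcal E$ be the event that one of the queries issued in this stopped run opens $j$. A short phase implies $\mathcal E$.

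Let $\mathbb Q$ be the law under which the entries of $y_j$ are unbiased and independent of $b_j$. Under $\mathbb Q$, the queries are independent of $b_j$. So, for $C_1$ large,

$$\mathbb Q(\mathcal E)\le(T+1)e^{-d/32}\le e^{-d/64}.$$

Each revealed entry contributes at most $\beta^{-2}$ to the Kullback–Leibler divergence. By the chain rule, the divergence between the joint laws of $b_j$ and the revealed rows is at most $(\kappa-1)d/\beta^2\le d/512$.

The data processing inequality gives $\mathbb P(\mathcal E)\ln\{1/\mathbb Q(\mathcal E)\}\le d/512+\ln2$. Hence $\mathbb P(\mathcal E)\le\frac18+\frac{64\ln2}d\le\frac14$. □

**Lemma 9.** *Let $T\le n\mathcal R$, $k\ge C_0M\Lambda^2$ and $T_0=\lfloor n\kappa/(20k)\rfloor$. With probability at least $0.99$, no sequence of at most $T_0$ consecutive calls of the true run involves $\kappa$ distinct active examples.*

*Proof.* Condition on the tape and on the data of all stages. Fix a starting time and a state. The next $T_0$ calls then form a deterministic adaptive procedure that reads values of $\pi$.

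Since $T_0\le n/2$, each newly called index is active with conditional probability at most $2k/n$. The probability of finding $\kappa$ active examples is thus at most

$$\binom{T_0}{\kappa}\Big(\frac{2k}n\Big)^\kappa\le\Big(\frac e{10}\Big)^\kappa\le2^{-\kappa}.$$

A union bound over starting times and states gives $T\,2^{M-\kappa}$. For $C_0$ large, $\kappa\ge k/(512d)\ge M+\log_2(100T)$, so this is at most $0.01$. □

## References

[FIEM] *Fast Iterative Expectation Maximization.* Working draft, 19 March 2020. See also Fort, G., Gach, P. and Moulines, E. (2021), Fast incremental expectation maximization for finite-sum optimization: nonasymptotic convergence, *Statistics and Computing* 31.

Arjevani, Y., Daniely, A., Jegelka, S. and Lin, H. (2020). On the complexity of minimizing convex finite sums without using the indices of the individual functions. arXiv:2002.03273.

Borodin, A. and Cook, S. (1982). A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.* 11.

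Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Bubeck, S. and Mikulincer, D. (2020). How to trap a gradient flow. *COLT*.

Carmon, Y., Duchi, J., Hinder, O. and Sidford, A. (2020). Lower bounds for finding stationary points I. *Math. Program.* 184.

Defazio, A., Bach, F. and Lacoste-Julien, S. (2014). SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*.

Dempster, A., Laird, N. and Rubin, D. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B* 39.

Dinur, I. (2023). Time-space lower bounds for bounded-error computation in the random-query model. ECCC TR23-084.

Fang, C., Li, C. J., Lin, Z. and Zhang, T. (2018). SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.

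Fort, G., Moulines, E. and Wai, H.-T. (2020). A stochastic path-integrated differential estimator expectation maximization algorithm. *NeurIPS*.

Horváth, S. and Richtárik, P. (2019). Nonconvex variance reduced optimization with arbitrary sampling. *ICML*.

Karimi, B., Wai, H.-T., Moulines, E. and Lavielle, M. (2019). On the global convergence of (fast) incremental expectation maximization methods. *NeurIPS*.

Klee, V. and Minty, G. (1972). How good is the simplex algorithm? In *Inequalities III*.

Lan, G. (2016). Gradient sliding for composite optimization. *Math. Program.* 159.

Marsden, A., Sharan, V., Sidford, A. and Valiant, G. (2022). Efficient convex optimization requires superlinear memory. *COLT*.

Neal, R. and Hinton, G. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*.

Nguyen, L., Liu, J., Scheinberg, K. and Takáč, M. (2017). SARAH: a novel method for machine learning problems using stochastic recursive gradient. *ICML*.

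Peng, Y., Tang, Z. and Jia, W. (2026). Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

Raz, R. and Zhan, W. (2020). The random-query model and the memory-bounded coupon collector. *ITCS*.

Tyurin, A., Sun, L., Burlachenko, K. and Richtárik, P. (2023). Sharper rates and flexible framework for nonconvex SGD with client and data sampling. *TMLR*.

Vavasis, S. (1993). Black-box complexity of local minimization. *SIAM J. Optim.* 3.
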